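# On Column Subsampling, Balanced Ridge Regression, and a Sandwich Theorem for Determinantal Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressing on $k$ out of $d$ predictors, chosen uniformly at random, is the cheapest form of dimension reduction. Slawski (2017) asked when it performs like principal components regression (PCR) or like a Gaussian random projection. We determine its excess risk for a fixed design, for every spectrum and every coefficient vector, under one computable coherence condition. Up to a factor $1\pm\varepsilon$ in $k$, the bias equals the optimal value of a ridge problem whose penalties give all predictors the same leverage. Column subsampling thus acts like a Gaussian projection applied after Tyler's robust rescaling of the columns. The coherence is allowed to be of order $1/\log d$, and this order is optimal. The proof rests on a sandwich theorem: an incoherent determinantal point process can be coupled between two independent samples whose marginals are within a factor $1\pm\varepsilon$ of its own. We also give a necessary and sufficient condition for a determinantal and an independent sample to agree in all but a vanishing fraction of their points.

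## 1 Introduction

Compressed least squares (CLS) [20] replaces the design matrix $X\in\mathbb R^{n\times d}$ by $XR$, where $R$ is a random matrix with $k\ll d$ columns. Slawski [25] showed that if $R$ is a Johnson–Lindenstrauss transform, then CLS obeys an excess risk bound of the same form as PCR. Forming $XR$ still takes a pass over all of $X$.

Column subsampling keeps $k$ uniformly chosen columns and never reads the others. It is far cheaper, but its behavior depends on more than the spectrum. In the experiments of [25], it matches Gaussian projections on some designs and is much worse on others. That paper ends with the problem of finding general conditions under which the two perform alike.

*Contributions and Related Work.* We give such conditions, together with a formula for the risk that also covers designs on which the two methods differ. The formula is two-sided, multiplicative and non-asymptotic. It needs no randomness in $X$, no bound on the condition number and no explicit regularization.

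To our knowledge, earlier guarantees for subsampling general fixed designs are one-sided and lose a logarithmic factor in $k$ [1, 3, 8]. Exact formulas have required Gaussian designs [18], asymptotic freeness [19, 23], or concentration of all quadratic forms [6, 9, 11].

Our route is a comparison with determinantal sampling, for which the bias is known exactly [10]. Dereziński and Yang [12], building on [2], used such a comparison in one direction, with polylogarithmic oversampling. In general a logarithmic factor is unavoidable [5]. We identify a regime in which the factor is $1+\varepsilon$ and the reverse inclusion holds as well. The statement is modeled on the sandwich theorem of Kim and Vu for random regular graphs [15].

*Outline.* Background is given in §2 and the main results in §3. In §4 we weaken the coherence condition and finally drop it. We conclude in §5. The proofs are in the appendix.

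*Notation.* We assume $d\ge2$ and that the columns $X_j$ of $X$ are nonzero. For $A\subseteq[d]$, $X_A$ is the corresponding column submatrix and $P_{X_A}$ is the projection onto its range. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\preceq$ is the semidefinite order. The random set $\mathrm{Bern}(\pi)$ contains each $j$ independently with probability $\pi_j\wedge1$. The letters $C,C_0,c$ denote positive absolute constants.

## 2 Background

### 2.1 General setting

We use the fixed design model of [25]. The response is $y=f+\xi$, where the entries of $\xi$ are centered and uncorrelated with variance $\sigma^2$, and $Xw^*=P_Xf$. Throughout, $S$ is a uniformly random $k$-element subset of $[d]$. Least squares regression on $X_S$ has excess risk
$$
\mathcal E(S)=\|(I-P_{X_S})Xw^*\|_2^2/n+\sigma^2\operatorname{rank}(X_S)/n .\tag{1}
$$
The first term is the bias.

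Let $X=U\Sigma V^\top$ have singular values $\sigma_1\ge\sigma_2\ge\dots$. Put $\alpha^*=V^\top w^*$ and $\|\Delta_r\|_F^2=\sum_{j>r}\sigma_j^2$. The benchmark in [25] is the following bound for PCR with $r$ components:
$$
\mathcal E_{\rm PCR}(r)\le\|\alpha^*\|_\infty^2\|\Delta_r\|_F^2/n+\sigma^2r/n .\tag{2}
$$

### 2.2 Balanced ridge regression

For a penalty $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$, define
$$
G=(I+X\Lambda^{-1}X^\top)^{-1},\qquad K=\Lambda^{-1/2}X^\top GX\Lambda^{-1/2}.\tag{3}
$$
Then $I-G$ is the hat matrix of generalized ridge regression, and $0\preceq K\preceq I$. The entries $\ell_j=K_{jj}$ are the leverage scores of the predictors. Their sum $t=\operatorname{tr}(I-G)$ is the number of degrees of freedom. We write
$$
b_\Lambda=\frac1n(Xw^*)^\top G\,Xw^*=\frac1n\min_{w}\big\{\|Xw^*-Xw\|_2^2+w^\top\Lambda w\big\}.\tag{4}
$$

**Definition 1.** The penalty $\Lambda$ is *balanced at level $t$* if $\ell_j=t/d$ for all $j$.

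For a balanced penalty,
$$
G^{-1}=I+\frac td\sum_{j=1}^d\frac{X_jX_j^\top}{X_j^\top GX_j}.\tag{5}
$$
This is the regularized form [22] of Tyler's scatter estimator [29], applied to the columns. It is also a ridge version of Forster's scaling [14]. Like column subsampling, (5) is unaffected by rescaling individual columns. The existence criterion is a variant of Barthe's [4].

**Proposition 1.** *A penalty balanced at level $t>0$ exists if and only if $t|A|/d<\operatorname{rank}(X_A)$ for all nonempty $A\subseteq[d]$. It is unique, and it is found by convex minimization.*

For columns in general position, the criterion is $t<\operatorname{rank}(X)$.

### 2.3 Existing bounds for column subsampling

The matrix concentration argument of [1, 3, 8] gives $I-P_{X_S}\preceq2G$ with probability $1-\delta$ once $k\ge Cd\max_j\ell_j\cdot\log(d/\delta)$. It gives no lower bound and says nothing for $k$ close to $t$. Self-consistent diagonal weights related to (5) appear in [21], in an oversampled regime.

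An exact formula is available for a dependent sampling scheme. We call a symmetric matrix $0\preceq K\preceq I$ with positive diagonal a *kernel*. The determinantal point process $B\sim\mathrm{DPP}(K)$ is defined by $\mathbf P(A\subseteq B)=\det(K_{ij})_{i,j\in A}$. For the kernel in (3), it is known [10] that
$$
\mathbf E[I-P_{X_B}]=G .\tag{6}
$$
If $\Lambda$ is balanced at level $k$, then $B$ and $S$ have the same marginals. The question is when the dependence within $B$ can be ignored.

## 3 Sharp Analysis (of Column Subsampling)

### 3.1 Assumptions on the design

**Definition 2.** For a kernel $K$ with diagonal $\ell$, put $\rho_{ij}=K_{ij}/\sqrt{\ell_i\ell_j}$ and
$$
\chi=\max_i\sum_{j\ne i}\ell_j\rho_{ij}^4,\qquad \mu=\max_{i\ne j}|\rho_{ij}|\ \vee\ \chi^{1/3}.
$$
We call $\mu$ the *coherence* of $K$.

In the setting of (3), $\rho_{ij}$ is the correlation of $X_i$ and $X_j$ in the inner product given by $G$. This inner product shrinks the leading components, so the predictors themselves may be almost collinear. Since $K^2\preceq K$,
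$$
\sum_{j\ne i}K_{ij}^2\le\ell_i(1-\ell_i),\qquad\text{and hence}\qquad\sum_{j\ne i}\ell_j\rho_{ij}^2\le1 .\tag{7}
$$
In particular, $\mu\le\max_{i\ne j}|\rho_{ij}|^{2/3}$.

### 3.2 Main result

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $X$ be any design, let $\Lambda$ be any penalty, and let $\varepsilon,\delta\in(0,1/2]$ and $k\in[d]$ satisfy*
$$
\mu\vee k^{-1}\le\varepsilon^{C}/\log(d/\delta).\tag{8}
$$

*i) If $k\ge(1+\varepsilon)\,d\max_j\ell_j$, there is a family $\mathcal A$ of subsets with $\mathbf P(S\in\mathcal A)\ge1-\delta$ and*
$$
\mathbf E[I-P_{X_S}\mid S\in\mathcal A]\preceq(1+\delta)\,G .
$$
*Hence $\mathbf E[\mathcal E(S)\mid S\in\mathcal A]\le(1+\delta)\,b_\Lambda+\sigma^2k/n$ for every $w^*$.*

*ii) If $k\le(1-\varepsilon)\,d\min_j\ell_j$, then*
$$
\mathbf E[I-P_{X_S}]\succeq(1-\delta)\,G ,
$$
*and $\mathbf E[\mathcal E(S)]\ge(1-\delta)(b_\Lambda+\sigma^2k/n)$ for every $w^*$.*

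If $\Lambda$ is balanced at level $t$, the two thresholds are $(1\pm\varepsilon)t$. The bias therefore passes through the value $b_\Lambda$ at $k=(1\pm\varepsilon)t$, simultaneously for all $w^*$. The penalty enters only the analysis and need not be computed to run the method.

Some conditioning in i) is necessary. The bias on a rare sample can exceed $b_\Lambda$ by an arbitrarily large factor, as the first construction in Appendix E shows.

The next statement verifies (8) for heterogeneous designs with arbitrary spectra.

**Proposition 2.** *Partition $[d]$ into blocks of sizes $d_1,\dots,d_g$. Let $X=X_0O$, where $X_0$ is arbitrary and $O$ is block diagonal with independent Haar orthogonal blocks. Let $\Lambda$ be constant on blocks and such that the leverage scores of $X_0$ average to $t/d$ on each block. Put $m=(t/d)\min_ad_a$ and $L=\log(d/\delta)$. If $m\ge CL$, then with probability at least $1-\delta$ the design $X$ satisfies*
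$$
\max_j|d\ell_j/t-1|\le C(L/m)^{1/2},\qquad\mu\le C(L/m)^{1/3}.
$$

So Theorem 1 applies once each block contributes $\varepsilon^{-C}\log^4(d/\delta)$ columns on average. This includes independent Gaussian columns whose covariance matrix varies between blocks. Any further rescaling of individual columns can be absorbed into $\Lambda$.

Theorem 1 is derived from the following coupling, which transfers any monotone property between determinantal and independent sampling.

**Theorem 2.** *Let $K$ be a $d\times d$ kernel with diagonal $\ell$ and coherence at most $\mu>0$, and let $\varepsilon\in(0,1/2]$. One can couple $B\sim\mathrm{DPP}(K)$ and $S_\pm\sim\mathrm{Bern}((1\pm\varepsilon)\ell)$ so that*
$$
\mathbf P(S_-\subseteq B\subseteq S_+)\ge1-12d^2\exp(-\varepsilon^{C_0}/\mu).
$$

The scale $1/\log d$ is familiar from the conditioning of random subdictionaries [27]. It cannot be improved in either half of Theorem 1.

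**Proposition 3.** *Let $M>1$. There are two sequences of designs and coefficient vectors, with $d\to\infty$, a penalty balanced at level $t=d/4$ and $\mu\le16/\log d$, such that:*

*i) In the first sequence, for $k=3t/2$, the bias exceeds $Mb_\Lambda$ with probability tending to one.*

*ii) In the second sequence, for $k=3t/4$, the bias is zero with probability tending to one. Here $b_\Lambda\ge\|Xw^*\|_2^2/(2n)>0$, and PCR with any $r\le d/2$ has bias $\|Xw^*\|_2^2/n$.*

### 3.3 Comparison with PCR and Gaussian projections

**Comparison with PCR.** Take $\Lambda=\lambda I$, so that $t=\sum_j\sigma_j^2/(\sigma_j^2+\lambda)$. Then $nb_\Lambda\le\|\alpha^*\|_\infty^2\lambda t$ and $\lambda t\le\lambda r+\|\Delta_r\|_F^2$. Under the conditions of Theorem 1 i), for every $r<t$,
$$
\mathbf E[\mathcal E(S)\mid S\in\mathcal A]\le(1+\delta)\Big(1+\frac r{t-r}\Big)\|\alpha^*\|_\infty^2\frac{\|\Delta_r\|_F^2}n+\sigma^2\frac kn .
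$$
If the largest leverage score at $t=2r$ is within a constant factor of the average, this recovers (2) up to constants with $k=O(r)$ columns.

There is a converse. Let $\Lambda$ be balanced and put $\widetilde X=X\Lambda^{-1/2}$. Write $I-G=\int_0^1\Pi_x\,dx$, where $\Pi_x$ projects onto the eigenvectors of $I-G$ with eigenvalue above $x$. These are leading left singular vectors of $\widetilde X$. Thus $b_\Lambda+\sigma^2t/n$ is an average of excess risks of PCR on $\widetilde X$. Under Theorem 1 ii), $\mathbf E[\mathcal E(S)]$ is at least $(1-\delta)k/t$ times the smallest of them. Proposition 3 ii) shows that without incoherence, subsampling can be far better than PCR.

**Comparison with Gaussian projections.** For a Gaussian $d\times k$ matrix $R$, the range of $\widetilde XR$ is distributed as the span of $k$ columns of $\widetilde XO$, with $O$ Haar. The design $\widetilde XO$ with penalty $I$ has the same matrix $G$. Suppose $t\ge\varepsilon^{-C}\log^4(d/\delta)$. By Proposition 2 with one block, Gaussian CLS on $\widetilde X$ obeys the bounds of Theorem 1 with thresholds $(1\pm\varepsilon)t$, after adjusting $\varepsilon$ and $\delta$ by constant factors.

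In this sense, *column subsampling of $X$ is Gaussian CLS on the balanced design $\widetilde X$*. Gaussian CLS on $X$ itself corresponds in the same way to a scalar penalty. The difference between the two methods is therefore the difference between Tyler's matrix (5) and the ordinary scatter matrix $I+XX^\top/\lambda$ with the same $t$.

## 4 Further topics

### 4.1 Strongly correlated pairs

Real designs often contain a few nearly identical predictors, in which case $\mu$ is close to one. The upper bound needs no restriction on individual correlations if we accept a higher power of the logarithm.

**Proposition 4.** *Theorem 1 i) holds with $1+\varepsilon$ in place of $1+\delta$ if (8) is replaced by $\chi\vee k^{-1}\le\{\varepsilon/\log(d/\delta)\}^C$.*

### 4.2 Averaging

Averaging the fits from many independent subsamples gives the linear smoother $\mathcal P_k=\mathbf E[P_{X_S}]$, as in [25, 26]. To describe $\mathcal P_k$ in nuclear norm, an average form of incoherence suffices, with no dependence on $d$. For the underlying coupling, this condition is also necessary.

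**Theorem 3.** *Let $K$ be a kernel with $\max_j\ell_j\le1/2$ and trace $t$, and put*
$$
\kappa=\frac1t\sum_{i\ne j}\ell_i\ell_j\rho_{ij}^4 .
$$
*Let $D$ be the minimum of $\mathbf E|B\triangle S'|/t$ over all couplings of $B\sim\mathrm{DPP}(K)$ and $S'\sim\mathrm{Bern}(\ell)$. Then*
$$
\kappa^2/8\le D\le C\kappa^{c}.
$$
*If $K$ comes from a penalty balanced at level $k\le d/2$, then*
$$
\|\mathcal P_k-(I-G)\|_*\le(C\kappa^c+k^{-1/2})\,k .
$$

When $\kappa\to0$ and $k\to\infty$, the eigenvalues of $\mathcal P_k$ are the shrinkage factors of balanced ridge regression, up to $o(k)$ in $\ell_1$. The variances of the two smoothers then agree up to $o(\sigma^2k/n)$.

### 4.3 Arbitrary designs

Without any coherence condition, (5) still describes how well a typical predictor is approximated, up to constant factors.

**Proposition 5.** *Let $\Lambda$ be balanced at level $t$, let $k<d$, and let $J$ be uniform on $[d]$ and independent of $S$. Put $Z=\|(I-P_{X_S})X_J\|_2^2/(X_J^\top GX_J)$. For all $a>0$,*
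$$
\mathbf P(Z\le1-a)\le\frac k{at},\qquad\mathbf P(Z\ge a)\le\frac1a+\frac t{k+1}.
$$

## 5 Conclusion

For incoherent designs, uniform column subsampling can be sandwiched with determinantal sampling, and its risk is given by balanced ridge regression. This describes when it matches PCR and Gaussian projections, and what it does otherwise. The order $1/\log d$ in the coherence condition is optimal. The powers of $\varepsilon$ and $\kappa$ produced by our proofs are not optimized and are too poor for numerical use. We leave their correct values open.

## A Proof of Proposition 1

Put $\lambda_j=e^{-\theta_j}$ and
$$
\psi(\theta)=\log\det\Big(I+\sum_je^{\theta_j}X_jX_j^\top\Big)=\log\sum_{A\subseteq[d]}\det(X_A^\top X_A)\,e^{\sum_{j\in A}\theta_j}.
$$
Then $\nabla\psi=\ell$. Balanced penalties are therefore the minimizers of the convex function $\psi(\theta)-(t/d)\sum_j\theta_j$.

The function $\psi$ is the log-partition function of an exponential family supported on the indicator vectors of linearly independent sets of columns. The support contains $0$ and all standard basis vectors, so the family is minimal. Hence $\nabla\psi$ is a bijection onto the interior of the convex hull of the support [31, Ch. 3]. By [13], this hull is
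$$
\Big\{x\ge0:\ \sum_{j\in A}x_j\le\operatorname{rank}(X_A)\text{ for all }A\Big\}.\qquad\square
$$

## B Proof of Theorem 2

We use the following standard facts about $B\sim\mathrm{DPP}(K)$ [16, 24].

* **(D1)** The complement of $B$ has kernel $I-K$. Restricting $B$ to a subset restricts $K$. Keeping each point $j$ independently with probability $\Theta_{jj}$, where $\Theta$ is diagonal, gives the kernel $\Theta^{1/2}K\Theta^{1/2}$.
* **(D2)** Given $\beta=\mathbf 1\{l\in B\}$, the process on the other indices is determinantal with kernel
$$
K_{ij}-\frac{\beta-K_{ll}}{K_{ll}(1-K_{ll})}K_{il}K_{lj}.
$$
This matrix again lies between $0$ and $I$. There is no update if $K_{ll}\in\{0,1\}$.

We first treat kernels that satisfy (7) with some slack.

**Lemma B.1.** *Let $\gamma\in(0,1/25]$ and $\eta>0$. Let $K$ be a kernel with $p_i=K_{ii}\in(0,1)$. Put $v_i=p_i(1-p_i)$ and $c_{ij}=K_{ij}/\sqrt{v_iv_j}$ for $i\ne j$. Suppose that for every $i$,*
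$$
\sum_{j\ne i}v_jc_{ij}^2\le1-\gamma,\qquad\max_{j\ne i}|c_{ij}|\le\eta,\qquad\sum_{j\ne i}v_jc_{ij}^4\le\eta^3 .
$$
*Then there is a coupling in which $\mathrm{Bern}((1-\gamma)p)\subseteq B\subseteq\mathrm{Bern}((1+\gamma)p)$ with probability at least $1-6d^2\exp(-c\gamma^{52}/\eta)$.*

*Proof.* Put $\Gamma=\gamma^{-52}$. We may assume $\Gamma\eta\le1$, since otherwise the claim is vacuous. In particular, $2\eta\le\gamma/100$.

***Step 1. Revealing the process in random order.*** Give each index $l$ an exponential clock of rate one and a uniform variable $U_l$ on $[0,1]$, all independent. An index is *active* until its clock rings. When the clock of $l$ rings, put $l$ into $B$ if $U_l\le K_{ll}$, where $K$ now denotes the current kernel. Then update $K$ by (D2).

This is the sequential sampler of [17, 24], run in random order, so $B$ has the right law. The two Bernoulli sets are $\{l:U_l\le(1\pm\gamma)p_l\}$. It suffices to show that $|K_{ll}-p_l|\le\gamma p_l$ for as long as $l$ is active.

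Keep $p$ and $v$ fixed. For active $i,j$, including $i=j$, put
$$
c_{ij}=(K_{ij}-p_i\mathbf 1\{i=j\})/\sqrt{v_iv_j}.
$$
Initially $c_{ii}=0$. Revealing $l\notin\{i,j\}$ changes $c_{ij}$ by
$$
\Delta c_{ij}=-\zeta\,c_{il}c_{lj},\qquad\zeta=\frac{v_l(\beta-K_{ll})}{K_{ll}(1-K_{ll})},\tag{9}
$$
with $\zeta=0$ if $K_{ll}\in\{0,1\}$.

The function $x(1-x)$ is 1-Lipschitz on $[0,1]$, so $K_{ll}(1-K_{ll})\ge(1-|c_{ll}|)v_l$. If $|c_{ll}|\le1/2$, then conditionally on the past,
$$
\mathbf E\zeta=0,\qquad\mathbf E\zeta^2\le\frac{v_l}{1-|c_{ll}|}\le2v_l,\qquad|\zeta|\le2 .\tag{10}
$$

From now on, sums and maxima run over active indices. Define
$$
s_i=\sum_{j\ne i}v_jc_{ij}^2,\qquad q_i=\sum_{j\ne i}v_jc_{ij}^4,\qquad\bar s=\max_is_i,\qquad\bar q=\max_iq_i .
$$
Freeze $s_i$ and $q_i$ when $i$ is revealed, and freeze $c_{ij}$ when $i$ or $j$ is revealed. Integrals of these quantities extend only up to the time of freezing.

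The process is a finite Markov chain in continuous time. Each of $c_{ij}$, $s_i$ and $q_i$ is therefore the sum of its initial value, an integrated drift and a martingale started at zero. Let $\tau$ be the first time that one of these martingales exceeds its threshold in absolute value. The thresholds are $\eta$ for $c_{ij}$, $\gamma/100$ for $s_i$, and $\eta^3$ for $q_i$.

The $c_{ij}$ have no drift. Hence $|c_{ij}|\le2\eta$ before $\tau$, and the coupling succeeds on the event $\{\tau=\infty\}$.

***Step 2. Increments.*** When $l\ne i$ is revealed, (9) gives
$$
\Delta s_i=-v_lc_{il}^2-2\zeta c_{il}a_l+\zeta^2c_{il}^2\sum_{j\ne i,l}v_jc_{lj}^2,\qquad a_l=\sum_{j\ne i,l}v_jc_{ij}c_{lj},
$$
$$
\Delta q_i=-v_lc_{il}^4-4\zeta c_{il}a_l'+r_l,\qquad a_l'=\sum_{j\ne i,l}v_jc_{ij}^3c_{lj}.
$$
Since $0\le(x-y)^4-x^4+4x^3y\le8x^2y^2+3y^4$, the remainder satisfies
$$
0\le r_l\le\sum_{j\ne i,l}v_j\big(8\zeta^2c_{ij}^2c_{il}^2c_{lj}^2+3\zeta^4c_{il}^4c_{lj}^4\big).\tag{11}
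$$
Before $\tau$, Cauchy–Schwarz gives $r_l\le9\zeta^2c_{il}^2\bar q$. Summing expectations over $l$, the drifts of $s_i$ and $q_i$ are $-s_i+g_i$ and $-q_i+h_i$, where
$$
0\le g_i\le\frac{s_i\bar s}{1-2\eta},\qquad0\le h_i\le12\,s_i\bar q .\tag{12}
$$

By Hölder's inequality, $|a_l|\le\bar s$ and $|a_l'|\le\bar q$. We also need a bound on average over $l$. Observe that
$$
\sqrt{v_l}\,a_l=\sum_{j\ne i,l}K_{lj}\sqrt{v_j}\,c_{ij},
$$
and likewise for $a_l'$ with $c_{ij}^3$ in place of $c_{ij}$. As $\|K-\operatorname{diag}K\|\le1$, before $\tau$ we have
$$
\sum_{l\ne i}v_la_l^2\le s_i,\qquad\sum_{l\ne i}v_l(a_l')^2\le\sum_{j\ne i}v_jc_{ij}^6\le4\eta^2q_i .\tag{13}
$$

***Step 3. Pathwise bounds before $\tau$.*** Suppose that $z(u)=z(0)+\int_0^u(-z+g)\,dx+M(u)$ with $|M|\le m$. Variation of constants and integration by parts give
$$
z(u)\le e^{-u}z(0)+\int_0^ue^{-(u-x)}g(x)\,dx+2m .\tag{14}
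$$

Applied to $s_i$, this gives $\bar s\le y+\gamma/50$, where
$$
y(u)=e^{-u}(1-\gamma)+\int_0^ue^{-(u-x)}\frac{\bar s(x)^2}{1-2\eta}\,dx .
$$
At almost every time with $y\in[\gamma/2,1-\gamma/2]$,
$$
y'\le-y+\frac{(y+\gamma/50)^2}{1-2\eta}\le-y(1-y)+\frac\gamma{10}\le-\frac12y(1-y).
$$
Thus $y$ never exceeds $1-\gamma$. Its log-odds fall at rate at least $1/2$ until $y\le\gamma$, and afterwards $y$ stays at most $\gamma$. With $T=4\log(1/\gamma)$, we obtain
$$
\bar s\le1-0.98\gamma\ \text{ throughout},\qquad\bar s(u)\le1/24\ \text{ for }u\ge T .
$$
By (12), the drift of $s_i$ is then at most $-\gamma s_i/2$. Since $s_i\ge0$ and $s_i(0)+\gamma/100\le1$,
$$
\int_0^\tau s_i\,du\le2/\gamma .\tag{15}
$$

Applied to $q_i$, inequality (14) gives
$$
\bar q(u)\le3\eta^3+12\int_0^ue^{-(u-x)}\bar s(x)\bar q(x)\,dx .
$$
For $u\le T$, Gronwall's inequality yields $\bar q(u)\le3\eta^3e^{12T}=3\gamma^{-48}\eta^3$. For $u>T$, splitting the integral at $T$ yields
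$$
\bar q(u)\le39\gamma^{-48}\eta^3+\tfrac12\sup_{x<\tau}\bar q(x).
$$
The supremum is finite because the chain is finite. Hence $\bar q\le78\gamma^{-48}\eta^3$. Together with $q_i\ge0$, (12) and (15), this gives
$$
\bar q\le\Gamma\eta^3,\qquad\int_0^\tau q_i\,du\le2\eta^3+12\cdot\frac2\gamma\cdot78\gamma^{-48}\eta^3\le\Gamma\eta^3 .\tag{16}
$$

***Step 4. The probability that $\tau<\infty$.*** Stop all martingales at $\tau$. The predictable quadratic variation of each grows at rate $\sum_l\mathbf E(\Delta)^2$, where $\Delta$ is the increment caused by revealing $l$. By (9), (10), (13) and the bound on $r_l$, these rates are at most

* $q_i+q_j$ for $c_{ij}$,
* $C\eta^2s_i$ for $s_i$,
* $C(\eta^4+\bar q^2)q_i\le C\eta^4q_i$ for $q_i$.

Every jump up to and including time $\tau$ starts from a state covered by Step 3. Using (15) and (16), we get the following bounds.

| Martingale part of | Threshold $x$ | Jump bound $J$ | Variation bound $V$ |
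|---|---|---|---|
| $c_{ij}$ | $\eta$ | $8\eta^2$ | $2\Gamma\eta^3$ |
| $s_i$ | $\gamma/100$ | $C\eta$ | $C\eta^2/\gamma$ |
| $q_i$ | $\eta^3$ | $C\Gamma\eta^4$ | $C\Gamma\eta^7$ |

Freedman's inequality in continuous time [30, Lemma 2.1] states that such a martingale reaches $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2Jx)\}$. In each row, $x^2/(2V+2Jx)\ge c/(\Gamma\eta)$. There are at most $3d^2$ martingales, and the lemma follows. $\square$

We now prove Theorem 2 by creating the required slack. Put $\gamma=\varepsilon/25$.

*Lower inclusion.* Thin $B$ to a set $B'\subseteq B$ with kernel $K'=(1-\gamma)K$. Then $p_i=(1-\gamma)\ell_i$ and $v_i\ge\gamma p_i$. By (7),
$$
\sum_{j\ne i}(K'_{ij})^2\le(1-\gamma)^2\ell_i(1-\ell_i)\le(1-\gamma)v_i .
$$
This is the first hypothesis of the lemma. Moreover,
$$
|c_{ij}|\le|\rho_{ij}|/\gamma,\qquad v_jc_{ij}^4=\frac{(K'_{ij})^4}{v_i^2v_j}\le\gamma^{-3}\ell_j\rho_{ij}^4 .\tag{17}
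$$
So the lemma applies with $\eta=\mu/\gamma$. Finally, $(1-\gamma)p_i\ge(1-\varepsilon)\ell_i$.

*Upper inclusion.* Indices with $(1+\varepsilon)\ell_i\ge1$ always belong to $S_+$, so we restrict to the others. Put $p_i=(1+2\gamma)\ell_i$. Then $p_i\le1-\gamma$ and $v_i\ge\gamma\ell_i$.

Thin the complement of $B$ with $\Theta_{ii}=(1-p_i)/(1-\ell_i)$. By (D1), this gives a set $B'\supseteq B$ with kernel
$$
K'=I-\Theta^{1/2}(I-K)\Theta^{1/2}.\tag{18}
$$
It has $K'_{ii}=p_i$ and $|K'_{ij}|\le|K_{ij}|$ for $i\ne j$, so (17) holds again. By (7),
$$
\frac1{v_i}\sum_{j\ne i}(K'_{ij})^2\le\frac{\Theta_{ii}\ell_i(1-\ell_i)}{v_i}=\frac{\ell_i}{p_i}\le1-\gamma .
$$
The lemma applies with $\eta=\mu/\gamma$, and $(1+\gamma)p_i\le(1+\varepsilon)\ell_i$.

Gluing the two couplings along $B$ gives failure probability at most $12d^2\exp(-c\gamma^{53}/\mu)$. Since $\varepsilon\le1/2$, we have $c\gamma^{53}\ge\varepsilon^{C_0}$ for a suitable $C_0$. $\square$

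## C Proof of Theorem 1

We first recall why (6) holds. With $\widetilde X=X\Lambda^{-1/2}$, the kernel (3) gives $\mathbf P(B=A)=\det(G)\det(\widetilde X_A^\top\widetilde X_A)$ [16]. In particular, $X_B$ has linearly independent columns almost surely.

For $z\in\mathbb R^n$, the product $\det(\widetilde X_A^\top\widetilde X_A)\,z^\top(I-P_{X_A})z$ is the Gram determinant of $[\widetilde X_A,z]$. Its sum over $A$ is
$$
\det(G^{-1}+zz^\top)-\det(G^{-1})=z^\top Gz/\det(G),
$$
which proves (6).

Next, realize $S$ as the indices of the $k$ smallest among $d$ independent uniform variables. The Chernoff bound shows that, except with probability $e^{-c\varepsilon^2k}$,
$$
\mathrm{Bern}\Big(\frac{1+\varepsilon/2}{1+\varepsilon}\cdot\frac kd\Big)\subseteq S\subseteq\mathrm{Bern}\Big(\frac{1-\varepsilon/2}{1-\varepsilon}\cdot\frac kd\Big).\tag{19}
$$
We combine (19) with Theorem 2 at accuracy $\varepsilon/4$. The total failure probability is at most
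$$
\delta_0=12d^2\exp\{-(\varepsilon/4)^{C_0}/\mu\}+e^{-c\varepsilon^2k}.
$$
If $C$ in (8) is large enough, then $\delta_0\le\varepsilon\delta^2/16$.

*Part i).* We obtain a coupling in which the event $F=\{B\subseteq S\}$ has probability at least $1-\delta_0$. By (6),
$$
\mathbf E[(I-P_{X_S})\mathbf 1_F]\preceq\mathbf E[I-P_{X_B}]=G .
$$
Let $\mathcal A$ consist of the sets $A$ with $\mathbf P(F\mid S=A)\ge1-\sqrt{\delta_0}$. Markov's inequality gives $\mathbf P(S\in\mathcal A)\ge1-\sqrt{\delta_0}$. Therefore
$$
\mathbf E[I-P_{X_S}\mid S\in\mathcal A]\preceq(1-\sqrt{\delta_0})^{-2}G\preceq(1+\delta)G .
$$

*Part ii).* Here we must ensure that the failure event does not carry much of the expectation in (6). To this end, put
$$
N=I+\tfrac\varepsilon4X\Lambda^{-1}X^\top,\qquad X'=N^{-1/2}X,\qquad\Lambda'=\Lambda/(1-\varepsilon/4).
$$
The matrices (3) for $(X',\Lambda')$ are $G'=N^{1/2}GN^{1/2}$ and $K'=(1-\varepsilon/4)K$. The coherence of $K'$ is at most $\mu$. So we can couple $S$ with $B'\sim\mathrm{DPP}(K')$ such that $S\subseteq B'$ with probability at least $1-\delta_0$.

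Define $\Phi(A)=N^{-1/2}(I-P_{X'_A})N^{-1/2}$. Then
$$
z^\top\Phi(A)z=\min_w\,(z-X_Aw)^\top N^{-1}(z-X_Aw).
$$
Since $N\succeq I$ and $N\succeq(\varepsilon/4)G^{-1}$, we have
$$
\Phi(A)\preceq I-P_{X_A},\qquad\Phi(A)\preceq N^{-1}\preceq(4/\varepsilon)G .
$$
By (6), $\mathbf E\Phi(B')=G$. Hence
$$
\mathbf E[I-P_{X_S}]\succeq\mathbf E[\Phi(B')\mathbf 1\{S\subseteq B'\}]\succeq(1-4\delta_0/\varepsilon)G\succeq(1-\delta)G .
$$
On $\{S\subseteq B'\}$ we also have $\operatorname{rank}(X_S)=k$. The risk bounds in both parts now follow from (1). $\square$

## D Proof of Proposition 2

Since $O$ commutes with $\Lambda$, we have $K=O^\top K_0O$, where $K_0$ is the matrix (3) for $X_0$. Let $o_j$ be column $j$ of $O$, lying in block $a$, and put $p=t/d$.

The vector $o_j$ is uniform on the unit sphere of that block. The function $\sqrt{\ell_j}=\|K_0^{1/2}o_j\|_2$ is 1-Lipschitz in $o_j$ and has mean square $p$. For $i\ne j$, given $o_i$, the vector $o_j$ is uniform on the unit sphere of a space of dimension at least $d_a-1$. Also $\|K_0o_i\|_2\le\sqrt{\ell_i}$.

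Concentration on the sphere and a union bound give, with probability at least $1-\delta$, for all $i\ne j$,
$$
|\sqrt{\ell_j}-\sqrt p|\le C\sqrt{L/d_a},\qquad|K_{ij}|\le C\sqrt{\ell_iL/d_a}.
$$
This proves the bound on $\ell_j$ and shows that $|\rho_{ij}|\le C\sqrt{L/m}$. Now use $\mu\le\max_{i\ne j}|\rho_{ij}|^{2/3}$. $\square$

## E Proof of Proposition 3

Let $m\ge8$ and $d=m16^m$, and split $[d]$ into $16^m$ groups of size $m$. In both constructions, scalar penalties are balanced by symmetry. We choose $\Lambda=\lambda I$ so that $\ell_j=1/4$. It suffices to show $\mu\le4/m$, because $\log d\le4m$.

*Part i).* For $j$ in group $h$, let $X_j=e_j+a\,g_h$, where all the vectors $e_j$ and $g_h$ are orthonormal. Then $K$ is block diagonal with blocks
$$
\beta I+(\beta'-\beta)\mathbf 1\mathbf 1^\top/m,\qquad\beta=1/(1+\lambda)\le\beta'<1 .
$$
Thus $|\rho_{ij}|\le4/m$ and $\chi\le(m/4)(4/m)^4=(4/m)^3$. Also $\beta\ge1/4-1/m$, so $\lambda\le7$. For $w^*=\mathbf 1$, (4) gives $nb_\Lambda\le7d$, whatever the value of $a$.

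With probability tending to one, $S$ is contained in a copy of $\mathrm{Bern}(1/2)$. The latter misses some group $h$ with probability $1-(1-2^{-m})^{16^m}\to1$. In that case $g_h$ is orthogonal to the range of $X_S$, and the bias is at least $a^2m^2/n$. Take $a$ large.

*Part ii).* Let $\Pi$ be the projection of $\mathbb R^d$ onto the vectors that sum to zero on every group. Let $X_j=\Pi e_j+a\,g$, where $g$ is a unit vector orthogonal to all $e_j$. Put $w^*=\mathbf 1/(ad)$, so that $Xw^*=g$.

The vector $g$ is a left singular vector of $X$ with singular value $a\sqrt d$. The other $d-d/m$ nonzero singular values equal one. As $a\to0$, the penalty $\lambda$ has a positive limit and $K$ tends to a multiple of $\Pi$. Hence $\mu\to1/(m-1)$ and $g^\top Gg\to1$. For small $a$, this proves the claims about $\mu$, $b_\Lambda$ and PCR.

With probability tending to one, $S$ contains a copy of $\mathrm{Bern}(1/8)$. The latter contains a whole group with probability $1-(1-8^{-m})^{16^m}\to1$. The columns of a group sum to $amg$, so the bias is then zero. $\square$

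## F Proof of Proposition 4

Let $\nu=\{\varepsilon/\log(d/\delta)\}^{C_1}$, with $C_1$ a large absolute constant. Choose $C=20C_1$, so that $\chi\vee k^{-1}\le\nu^{20}$. Put $p=k/\{(1+\varepsilon)d\}$. Then $\ell_j\le p$ and $\sum_{j\ne i}K_{ij}^4\le p^3\nu^{20}$.

We use the following consequence of Theorem 2.

$(*)$ *If a kernel on at most $N$ points has diagonal at most $p'<1$ and off-diagonal entries at most $6\nu p'$ in absolute value, its process can be coupled inside $\mathrm{Bern}((1+\varepsilon/4)p')$, except with probability $12N^2\exp\{-(\varepsilon/4)^{C_0}(6\nu)^{-2/3}\}$.*

To see this, raise the diagonal to $p'$ as in (18). The resulting coherence is at most $(6\nu)^{2/3}$.

If $p\ge\nu^{16}$, then $|K_{ij}|\le\nu p$ for $i\ne j$. In this case $(*)$ applies directly, and we conclude as in Appendix C. Assume from now on that $p<\nu^{16}$.

***Step 1. A pool without correlated pairs.*** Put $z_j=(d/\lambda_j)^{1/2}G^{1/2}X_j$. Then $z_i^\top z_j=dK_{ij}$ and $d^{-1}\sum_jz_jz_j^\top=I-G$.

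Write $i\sim j$ if $i=j$ or $|K_{ij}|>\nu p$. Each index has at most $1+\nu^{16}/p\le2\nu^{16}/p$ neighbors. Draw $J_1,\dots,J_N$ independently and uniformly from $[d]$, where $N=\lceil pd/\nu^4\rceil$. Drop position $a$ if $J_a\sim J_{a'}$ for some $a'<a$.

***Step 2. The pool preserves $G$.*** The matrix Freedman inequality [28] has the following consequence. Let $Z_a\succeq0$ be adapted matrices acting on a space of dimension at most $d$, with $\|Z_a\|\le\nu^4$. Then
$$
\mathbf P\Big(\Big\|\sum_a(Z_a-\mathbf E_{a-1}Z_a)\Big\|>\nu\ \text{ and }\ \Big\|\sum_a\mathbf E_{a-1}Z_a\Big\|\le1\Big)\le2de^{-1/(3\nu^2)}.
$$
We apply it three times.

1. For $Z_a=z_{J_a}z_{J_a}^\top/N$, the sum is within $\nu$ of $I-G$.
2. Let $Q_i=d^{-1}\sum_{j\sim i}z_jz_j^\top$. Then $\|Q_i\|\le2\nu^{16}$ and $\|N\mathbf EQ_{J_1}\|\le4\nu^{12}$. Taking $Z_a=Q_{J_a}$ gives $\|\sum_aQ_{J_a}\|\le2\nu$.
3. For $Z_a=\mathbf 1\{a\text{ dropped}\}z_{J_a}z_{J_a}^\top/N$, the conditional means sum to at most $\sum_aQ_{J_a}$. So the sum has norm at most $3\nu$.

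Except with probability $6de^{-1/(3\nu^2)}$, we therefore have
$$
G+\frac1N\sum_{a\text{ kept}}z_{J_a}z_{J_a}^\top=I+E,\qquad\|E\|\le4\nu .
$$

***Step 3. Sampling from the pool.*** Consider the design with columns $X_{J_a}$ for kept $a$, and penalties $N\lambda_{J_a}/d$. Its matrices (3) are
$$
\widehat G=G^{1/2}(I+E)^{-1}G^{1/2}\preceq(1+5\nu)G,\qquad\widehat K_{aa'}=z_{J_a}^\top(I+E)^{-1}z_{J_{a'}}/N .
$$
Thus $(*)$ applies with $p'=(1+5\nu)pd/N$.

Extend the resulting Bernoulli sample to all $N$ positions at the same rate. The set of columns it selects has a permutation-invariant law. It has at most $k$ elements except with probability $e^{-c\varepsilon^2k}$, so it can be coupled inside $S$ up to that probability. By (6), applied given the pool,
$$
\mathbf E[(I-P_{X_S})\mathbf 1_F]\preceq(1+5\nu)G ,
$$
where $F$ is the event that all steps succeed.

Since $N\le2d/\nu^4$, we have $\mathbf P(F^c)\le(\varepsilon\delta)^2/16$ for large $C_1$. Define $\mathcal A$ as in Appendix C. The resulting factor is at most $(1+5\nu)(1-\varepsilon\delta/4)^{-2}\le1+\varepsilon$. $\square$

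## G Proof of Theorem 3

*Lower bound.* Let $H(A)=\sum_{i,j\in A,\,i\ne j}\rho_{ij}^2$. Since $\mathbf P(i,j\in B)=\ell_i\ell_j(1-\rho_{ij}^2)$, we have $\mathbf EH(S')-\mathbf EH(B)=\kappa t$. Under any coupling,
$$
H(S')-H(B)\le2\sum_{i\in S'\setminus B}Y_i,\qquad Y_i=\sum_{j\in S'\setminus\{i\}}\rho_{ij}^2 .
$$
By (7), $Y_i$ has mean and variance at most one. It is independent of the event $\{i\in S'\}$. Cauchy–Schwarz gives $\kappa t\le2\sqrt{Dt}\sqrt{2t}$, that is, $D\ge\kappa^2/8$.

*Upper bound.* Run the process of Lemma B.1 with $p=\ell$, so that $\ell_i/2\le v_i\le\ell_i$. Put $S'=\{i:U_i\le\ell_i\}$. We make two changes:

* As soon as $|c_{ii}|>1/2$, the index $i$ is *postponed*. It ceases to be active and its clock is ignored.
* At a fixed time $T$, all unrevealed indices are revealed in any order.

The kernel is updated on all unrevealed indices throughout, so $B\sim\mathrm{DPP}(K)$ still holds.

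For active indices, (10) holds. We also have $s_i\le3/2$ by (7), and $c_{ij}^2\le K_{ii}K_{jj}/(v_iv_j)\le7$ for $i\ne j$.

Let $Q=\sum_{i\text{ active}}v_iq_i$, so that $Q(0)\le4\kappa t$. Removing indices only lowers $Q$. By (10) and (11), its drift is at most
$$
\sum_{i,j,l\text{ distinct}}v_iv_jv_l\big(16c_{ij}^2c_{il}^2c_{lj}^2+24c_{il}^4c_{lj}^4\big)\le(16+24\cdot7)\,\bar s\,Q\le300\,Q .
$$
For the first term we used $2c_{ij}^2c_{lj}^2\le c_{ij}^4+c_{lj}^4$. Hence $\mathbf EQ(u)\le4\kappa te^{300u}$.

Let $z_i$ be the value of $c_{ii}$ when $i$ is revealed or postponed, or at time $T$, whichever comes first. The predictable variation of the martingale $c_{ii}$ grows at rate at most $2q_i$. Therefore
$$
\sum_iv_i\mathbf Ez_i^2\le2\int_0^T\mathbf EQ\,du\le\kappa te^{300T},\qquad\sum_iv_i\mathbf E|z_i|\le t\sqrt\kappa\,e^{150T}.
$$
At that same moment, the conditional probability that $i\in B\triangle S'$ is bounded as follows.

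* If $i$ is being revealed before $T$, it equals $|K_{ii}-\ell_i|=v_i|z_i|$.
* If $i$ is postponed, it is at most $K_{ii}+\ell_i\le4v_i+v_i|z_i|\le9v_i|z_i|$.
* If $i$ is still active at $T$, it is at most $3\ell_i$. This case has probability at most $e^{-T}$.

Thus $D\le9\sqrt\kappa\,e^{150T}+3e^{-T}$ for every $T\ge0$. By (7), $\kappa\le1$. Choosing $e^{-151T}=\sqrt\kappa$, or letting $T\to\infty$ if $\kappa=0$, gives $D\le12\kappa^{1/302}$.

*The averaged projection.* Adding one column changes the projection by at most one in nuclear norm. Hence $\|P_{X_S}-P_{X_B}\|_*\le|S\triangle B|$. For a balanced penalty, $S$ and $S'$ can be coupled so that one contains the other, and then $\mathbf E|S\triangle S'|\le\sqrt k$. The claim follows from (6). $\square$

## H Proof of Proposition 5

Let $u_j=G^{1/2}X_j/\|G^{1/2}X_j\|_2$. By (5), $(t/d)\sum_ju_ju_j^\top=I-G\preceq I$. Let $\Pi$ project onto the range of $G^{1/2}X_S$. Since $G\preceq I$, we have $Z\ge1-\|\Pi u_J\|_2^2$. Also $\mathbf E\|\Pi u_J\|_2^2\le k/t$. Markov's inequality gives the first claim.

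For the second claim we use the leave-one-out argument of [7]. If $J\in S$, then $Z=0$, so we condition on $J\notin S$. Then $A=S\cup\{J\}$ is a uniform $(k+1)$-subset, and $J$ is uniform in $A$. Put
$$
M_A=I+\frac d{k+1}\sum_{j\in A}\frac{X_jX_j^\top}{\lambda_j},\qquad\beta=\frac t{k+1},
$$
and define $M_S$ by the same formula, with the sum over $S$.

Since $\mathbf EM_A=G^{-1}$, Jensen's inequality gives $\mathbf E\operatorname{tr}(I-M_A^{-1})\le t$. This trace is a sum of $k+1$ leverage scores. By the Sherman–Morrison formula, the score of $J$ is $x/(1+x)$, where
$$
x=\frac{d}{(k+1)\lambda_J}X_J^\top M_S^{-1}X_J\ge\beta Z .
$$
Here we used $M_S^{-1}\succeq I-P_{X_S}$ and $d/\lambda_J=t/(X_J^\top GX_J)$. Hence $\mathbf E[\beta Z/(1+\beta Z)]\le\beta$. Markov's inequality gives $\mathbf P(Z\ge a)\le(1+\beta a)/a$. $\square$
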